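# Bayesian nonparametric hidden Markov random fields learn their clusters from a single image

Claude

*Autonomous unpublished manuscript*

**Abstract** Stick-breaking priors have been placed on hidden Potts models so that the data choose the number of clusters in an image. We prove that this choice is asymptotically correct. From one image on a lattice of dimension at least two, the posterior recovers the interaction parameter and the weight and emission law of every cluster, and it represents each cluster by a single state. This holds at every positive interaction strength, phase transitions included. The true number of states may be infinite, and the emission laws need only be distinct: no parametric form and no rank condition is required. There is one exceptional case, with two states, which we identify. For finitely many linearly independent emission laws, the posterior contracts at the rate that the prior would give with observed labels, and the surplus states are emptied at the same rate. The proofs use reflection positivity to remove the observation noise and to show that the likelihood detects any splitting of a cluster.

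**Keywords** Hidden Markov random fields · Bayesian nonparametrics · Number of clusters · Posterior consistency · Identifiability · Reflection positivity

## 1 Introduction

A hidden Markov random field (HMRF) describes an image through unobserved labels that tend to agree at neighboring sites. Fitting one requires a number of labels, which is rarely known. Lü, Arbel and Forbes [17] removed this choice by giving the Potts model countably many states and drawing its external field from a Bayesian nonparametric (BNP) stick-breaking prior. They studied the prior number of clusters of this BNP-MRF model and obtained good segmentations with it. They did not establish whether the posterior finds the clusters that generated the image.

There are reasons for doubt. With independent labels, the likelihood does not change when a cluster is split into two copies, and components of unrestricted shape cannot be identified at all. With dependent labels, phase transitions destroy the mixing properties on which asymptotic arguments usually rest. Moreover, the prior charges infinitely many states, whose emission laws may be arbitrarily close to linearly dependent.

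We show that the posterior is consistent nonetheless, and that spatial dependence is the reason. Our main result, Theorem 1, gives exponentially powerful tests against all distant hidden Potts models, whatever their number of states and their emission laws. Theorem 2 gives contraction rates, and Corollary 1 recovers the number of clusters. We also show that the way the prior is normalized in [17] matters, since the older partition version can merge all clusters into one.

Earlier results are discussed in Section 2. Section 3 sets out the model and Section 4 states the main results. Section 5 presents the identification argument, and Section 6 checks the assumptions for standard priors. Proofs are in the Appendix.

## 2 Related work

The model of [17] builds on [2] and differs from the partition model of [20]. Selection criteria for the number of states of an HMRF were proposed in [9, 22]. Comets and Gidas [7] proved consistency of maximum likelihood for partially observed Gibbs fields, allowing phase transitions, for a finite-dimensional parameter under an identifiability condition. Lee, Mukherjee and Mukherjee [16] studied efficient estimation of a symmetric two-component Gaussian mixture with Ising labels. Consistency for a fixed set of contiguous regions under infill asymptotics, which is a different problem, is treated in [6]. We know of no published consistency theorem for an HMRF with an unbounded number of states.

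Finite-state hidden Markov chains with a full-rank transition matrix are nonparametrically identifiable when the emission laws are linearly independent [11] or only distinct [3]. Their posteriors are studied in [12, 24]. These arguments use the fact that one site separates past from future, which fails on a lattice. For independent data, the number of occupied clusters is inconsistent under many BNP priors [1, 19]. Ascolani [4] showed that Dirichlet process location mixtures still empty their surplus components. There it is the prior that discourages splitting, whereas here it is the likelihood.

We borrow several tools. The Hilbert space attached to a reflection comes from [10, 21], and selecting a phase by a small perturbation of the free energy is classical [14]. Our removal of the noise is an operator version of extrapolating a covariance to lag zero, as is done for the nugget effect [8]. Potts fields with merged states are known as fuzzy Potts models [18]. We also use Besag's coding method [5], Kingman's compactification of ranked weights [15], and the testing approach to posterior asymptotics [13].

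## 3 BNP-MRF mixture models

### 3.1 Model and prior

Let $V=\{1,\dots,N\}^d$ with $d\ge2$, let $n=N^d$, and write $i\sim j$ for nearest neighbors. Observations lie in a standard Borel space $\mathcal Y$. Fix $B<\infty$. A parameter $\vartheta$ consists of $\beta\in[0,B]$, a probability vector $\pi=(\pi_k)_{k\ge1}$ and emission laws $(F_k)_{k\ge1}$. Under $P_\vartheta$,

$$p(z\mid\pi,\beta)=\frac{e^{\beta H(z)}}{Z_n(\pi,\beta)}\prod_{j\in V}\pi_{z_j},\qquad y_j\mid z\overset{\rm ind}{\sim}F_{z_j},\tag{1}$$

where $H(z)$ counts the edges whose endpoints have equal labels. If $n_j(k)$ is the number of neighbors of $j$ labelled $k$, then

$$P_\vartheta(z_j=k\mid z_{-j})=\frac{\pi_ke^{\beta n_j(k)}}{\sum_l\pi_le^{\beta n_j(l)}}\in[e^{-2dB}\pi_k,\ e^{2dB}\pi_k].\tag{2}$$

Under the prior $\Pi$, the variables $\beta,\pi,F_1,F_2,\dots$ are independent. Each $F_k$ has a density $f_k\sim G_0$ with respect to a fixed $\sigma$-finite measure. The main example of a prior on $\pi$ is the Pitman–Yor (PY) construction

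$$\pi_k=\tau_k\prod_{l<k}(1-\tau_l),\qquad\tau_k\overset{\rm ind}{\sim}\mathcal B(1-\sigma,\alpha+k\sigma),$$

which is the Dirichlet process (DP) when $\sigma=0$. We write $F(g)=\int g\,dF$, and $c,C$ denote positive constants that do not depend on $n$.

### 3.2 Assumptions

The data come from $P_0=P_{\vartheta^0}$. The true states form the set $Q=\{1,\dots,q\}$, with $Q=\mathbb N$ if $q=\infty$. They have positive weights $\pi^0_1\ge\pi^0_2\ge\cdots$ and emission laws $F_a^0$ with densities $f_a^0$.

**(T)** The interaction satisfies $0<\beta^0\le B$, and the $F^0_a$ are pairwise distinct. Either $3\le q\le\infty$, or $q=2$ and $B<2\beta^0$.

The restriction for $q=2$ is discussed in Remark 2. Consistency requires only support conditions on the prior.

**(P1)** $\beta^0$ is in the support of the law of $\beta$, and the law of $\pi$ has full support for the $\ell^1$ distance.

**(P2)** $G_0\{f:\mathrm{KL}(f_a^0,f)<\delta\}>0$ for all $a\in Q$ and $\delta>0$. If $q=\infty$, also $G_0\{f:\sum_a\pi_a^0\,\mathrm{KL}(f_a^0,f)<\infty\}>0$.

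For a rate $\varepsilon_n\to0$ with $n\varepsilon_n^2\ge\log n$, we use the following conditions.

**(R1)** $\Pi(|\beta-\beta^0|+\|\pi-\pi^0\|_1\le t)\ge t^C$ for all small $t$.

**(R2)** $G_0\{f:\mathrm{KL}(f_a^0,f)\le\varepsilon_n^2\}\ge e^{-n\varepsilon_n^2}$ for all $a\in Q$.

**(R3)** For every $R$ there are sets $\mathcal F_n$ with $G_0(\mathcal F_n^c)\le e^{-Rn\varepsilon_n^2}$ that can be covered by $\exp\{O(n\varepsilon_n^2)\}$ balls of $L^1$ radius $\varepsilon_n$ centered at densities.

Conditions (R2) and (R3) are the usual ones for $G_0$ to attain the rate $\varepsilon_n$ on an i.i.d. sample from $f_a^0$ [13].

## 4 Posterior distribution and number of clusters

Fix $\varepsilon>0$, a finite $m\le q$ and a finite family $\mathcal D$ of Borel subsets of $\mathcal Y$. The corresponding *neighborhood* $U$ of $\vartheta^0$ consists of the $\vartheta$ for which there are distinct labels $\kappa(1),\dots,\kappa(m)$ with

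$$|\beta-\beta^0|<\varepsilon,\quad|\pi_{\kappa(a)}-\pi_a^0|<\varepsilon,\quad|F_{\kappa(a)}(D)-F_a^0(D)|<\varepsilon\qquad(a\le m,\ D\in\mathcal D).$$

This asks for more than weak closeness of mixing measures, because each true cluster must be matched by a single state.

**Theorem 1 (Consistency)** *Assume (T), and let $U$ be a neighborhood of $\vartheta^0$.*

*(i) There are tests $\phi_n=\phi_n(y)$ such that*
$$E_0\phi_n+\sup_{\vartheta\notin U}E_\vartheta(1-\phi_n)\le Ce^{-cn}.$$
*The supremum allows all weight sequences and all emission laws.*

*(ii) Under (P1) and (P2), $E_0\Pi(U^c\mid y)\to0$.*

*Remark 1* Both $\beta^0>0$ and $d\ge2$ are needed. If $\beta^0=0$, the true law is unchanged when all states are merged. On a chain, or any tree, split every state into $r$ equal copies and multiply $e^\beta-1$ by $r$. The law of $y$ is again unchanged. To see this, expand $\prod_{i\sim j}\{1+(e^\beta-1)\mathbf 1(z_i=z_j)\}$ and note that a subtree with $v$ sites has $v-1$ edges. The number of states is therefore identified through the cycles of the lattice.

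For $q<\infty$, define

$$\Delta(\vartheta)=|\beta-\beta^0|+\inf_\kappa\sum_{a\in Q}\Big(|\pi_{\kappa(a)}-\pi_a^0|+\|f_{\kappa(a)}-f_a^0\|_1\Big),$$

where $\kappa$ ranges over injections of $Q$ into $\mathbb N$. If $\Delta<r$, the unmatched states have total weight less than $r$.

**Theorem 2 (Contraction rate)** *Assume (T) and (R1)–(R3), with $q<\infty$ and $F_1^0,\dots,F_q^0$ linearly independent. Then for every $M_n\to\infty$,*
$$E_0\Pi(\Delta\ge M_n\varepsilon_n\mid y)\to0.$$

Let $K_n$ be the number of labels present in $z$, let $K$ be the number of positive weights, and let $\pi_{\min}$ be their infimum.

**Corollary 1 (Number of clusters)** *Let $q<\infty$ and $t_0=e^{-2dB}\pi_q^0/4$. Each of the following events has posterior probability tending to one in $P_0$-probability.*

*(i) Under the assumptions of Theorem 1(ii), for any $\delta>0$: there are $q$ clusters with more than $t_0n$ sites each, and all other clusters together have at most $\delta n$ sites.*

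*(ii) Under the assumptions of Theorem 2: the same event with $\delta=M_n\varepsilon_n$.*

*(iii) Under the assumptions of Theorem 2, if also $\varepsilon_n=O(n^{-c})$ and $\Pi(\pi_{\min}\le t)\le C\exp(-e^{1/t})$ for all $t>0$: the event $K=K_n=q$.*

Parts (i) and (ii) apply to DP and PY weights. Part (iii) applies to a prior that charges every finite $K$, draws Dirichlet weights given $K$, and is then reweighted by $\exp(-e^{1/\pi_{\min}})$.

*Remark 2* When $q=2$, twice the number of edges inside cluster 1 equals $H(z)$ plus $2d$ times the size of that cluster, up to a constant and boundary terms. So one can double $\beta$, adjust the weights, and shatter state 2 into ever more copies, changing the likelihood only by a factor $\exp\{O(N^{d-1})\}$. Hence Theorem 1(i) fails if $q=2$ and $B\ge2\beta^0$. Appendix A.8 shows that it then holds with $N^{d-1}$ in place of $n$. Consequently Theorem 2 needs no restriction on $B$ when $N\varepsilon_n^2\to0$.

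The partition version of the model [20] gives $(\pi,z)$ a law proportional to $e^{\beta H(z)}\prod_j\pi_{z_j}\,\Pi(d\pi)$, with $\beta$ fixed. It also underlies the predictive calculation in [17, Appendix A.1]. It differs from (1) by the factor $Z_n(\pi,\beta)$, and this changes the conclusion.

**Proposition 1 (Collapse of the partition version)** *Fix $\beta>0$ and $\delta\in(0,1)$, and let the law of $\pi$ have full support. There is $\eta=\eta(\beta,\delta)>0$ with the following property. If $q<\infty$ and $G_0\{f:\max_a\mathrm{KL}(f_a^0,f)<\eta\}>0$, then under the partition version the posterior probability that one cluster has more than $(1-\delta)n$ sites tends to one in $P_0$-probability.*

Thus, even with $\beta=\beta^0$, the partition version merges sufficiently close Gaussian clusters, which model (1) recovers.

## 5 Identification using reflection positivity

### 5.1 Local statistics and extended parameters

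Let $\Lambda\subset\mathbb Z^d$ be finite and let $\zeta$ be labels on its outer boundary $\partial\Lambda$. Write $E_\vartheta[\,\cdot\mid\zeta]$ for expectation in model (1) on $\Lambda$, with $H(z,\zeta)$ also counting the edges to $\partial\Lambda$. Under $\vartheta^0$ we take $\zeta\in Q^{\partial\Lambda}$.

**Lemma 1 (Coding)** *Let $\psi(y_\Lambda)$ be bounded, with $\sup_\zeta E_0[\psi\mid\zeta]\le0$, and let $t>0$. For $N\ge N_0$ there is a test with error at most $e^{-cnt^2}$ under $P_0$ and under every $P_\vartheta$ such that $\inf_\zeta E_\vartheta[\psi\mid\zeta]\ge t$. The constants $c,N_0$ depend only on $\Lambda$ and on a bound for $|\psi|$.*

To prove Theorem 1(i), choose a sequence of sets that contains $\mathcal D$ and generates the $\sigma$-field of $\mathcal Y$. Replace each observation by its sequence of indicators, called its *digits*. Distinct laws remain distinct, so we may take $\mathcal Y=\{0,1\}^{\mathbb N}$. A *local statistic* is a function of finitely many digits of finitely many observations.

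We add a label $\infty$ to collect the mass of vanishingly small states. An *extended parameter* is a pair $(\beta,\mu)$, where $\beta\in[0,B]$ and $\mu$ is a probability measure on the compact space $(\mathbb N\cup\{\infty\})\times\mathcal Y$. We write $\mu(\{k\}\times\cdot)=\pi_kF_k$ and require $\pi_1\ge\pi_2\ge\cdots$, with no constraint on $\pi_\infty$. An edge with labels $k,l$ has weight

$$A(k,l)=e^{\beta\mathbf 1(k=l<\infty)}.$$

Extended parameters form a compact set in the weak topology. After ranking, this set contains every ordinary parameter. We write $S=\{k\le\infty:\pi_k>0\}$.

Call an extended parameter $\vartheta$ *separated* if, for some $\Lambda$ and some local statistic $\psi(y_\Lambda)$,

$$\sup_\zeta E_0[\psi\mid\zeta]<\inf_\zeta E_\vartheta[\psi\mid\zeta].\tag{3}$$

The main task is to show that every extended parameter other than the truth is separated.

### 5.2 Recovering the hidden field

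*Layer* $t$ is the set of sites with first coordinate $t$. Let $\bar\varphi$ be the mirror image of a function $\varphi$ across layer 0. A *reflection positive (RP) state* of $\vartheta$ is a law $\nu$ of $(z,y)\in(S\times\mathcal Y)^{\mathbb Z^d}$ with three properties.

(a) For finite $\Lambda$, the conditional law of $(z,y)_\Lambda$ given the rest is $P_\vartheta(\cdot\mid z_{\partial\Lambda})$.

(b) The law $\nu$ is invariant under the shift by $e_1$ and under the reflection.

(c) $\nu(\varphi\bar\varphi)\ge0$ for every bounded function $\varphi$ of finitely many labels in layers $t\ge0$.

Each model may have several phases. The first step finds a matching pair of them without losing property (c).

**Proposition 2 (Matching the phases)** *If $\vartheta$ is not separated, there are RP states of $\vartheta$ and of $\vartheta^0$ under which $y$ has the same law.*

The second step takes the place of a rank condition.

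**Proposition 3 (Removing the noise)** *Consider RP states of two extended parameters with positive interaction. If $y$ has the same law under both, then so does the measure-valued field $(F_{z_j})_{j\in\mathbb Z^d}$.*

The third step excludes several states sharing one emission law.

**Proposition 4 (No splitting)** *Let $q\ge2$ and $\beta^0>0$, and let $\nu$ be an RP state of an extended parameter with $\beta>0$. Suppose that for some $\xi:S\to Q$ the field $(\xi(z_j))_j$ has the conditional distributions (2) of $\vartheta^0$. Then $\xi$ is a bijection, and one of the following holds:*

*(i) $\infty\notin S$, $\beta=\beta^0$, and $\pi_k=\pi^0_{\xi(k)}$ for all $k\in S$;*

*(ii) $q=2$, $S=\{1,\infty\}$, $\beta=2\beta^0$, and $\pi_1/\pi_\infty=e^{-2d\beta^0}\pi^0_{\xi(1)}/\pi^0_{\xi(\infty)}$.*

### 5.3 Tests near the truth

For rates, we show that surplus states change local statistics at first order in their total weight, even when they copy true emission laws. This gives the following tests.

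**Proposition 5 (Local tests)** *Assume (T), with $q<\infty$ and linearly independent $F_a^0$. Let $0<r\le1$, and let $\mathcal F$ be covered by $\mathcal N$ balls of $L^1$ radius $r/(8q)$ centered at densities. There is a test $\phi$ with*
$$E_0\phi\le C\mathcal Ne^{-cnr^2},\qquad E_\vartheta(1-\phi)\le Ce^{-cnr^2},$$
*whenever $\Delta(\vartheta)\ge r$ and the $q$ heaviest states of $\vartheta$ have densities in $\mathcal F$. The constants do not depend on $r$ or $\mathcal F$.*

## 6 Application to image segmentation models

DP and PY weights have full support. For finite $q$, the event $\|\pi-\pi^0\|_1\le t$ holds when $\tau_1,\dots,\tau_{q-1}$ lie in suitable intervals of length $ct$ and $\tau_q\ge1-ct$. Its probability is therefore at least a power of $t$. So (P1) and (R1) hold if $\beta$ is known or has a positive continuous prior density. Hyperpriors on $(\alpha,\sigma)$ are allowed, since the bound is locally uniform.

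*Gaussian emissions.* Take the Normal-inverse-Wishart base measure used in [17], and $q<\infty$. Distinct Gaussian laws are linearly independent [25], and Kullback–Leibler balls have polynomial prior mass. Let $\mathcal F_n$ consist of the Gaussians whose mean has norm at most $n^{R'}$ and whose covariance has eigenvalues in $[n^{-R'},n^{R'}]$. Its covering number is polynomial in $n$, and its complement has mass below any given power of $1/n$ when $R'$ is large. Theorem 2 thus holds with $\varepsilon_n\asymp\sqrt{\log n/n}$, for every finite $q\ge2$ and every $\beta^0\in(0,B]$.

*Nonparametric emissions.* Let $\mathcal Y=[0,1]$, and suppose that the true densities are linearly independent with $s$-Hölder logarithms. Let $G_0$ be the logistic Gaussian prior built on the Riemann–Liouville type process of smoothness $s$. By [23, Sections 2–4], (R2) and (R3) hold with $\varepsilon_n\asymp n^{-s/(2s+1)}$. Under (T), every emission density is then recovered at the minimax rate for labelled data, although neither the labels nor their number is known.

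## 7 Conclusion and perspectives

The BNP-MRF posterior selects the right clusters without a parametric description of them and without any mixing assumption. This is impossible with independent labels.

The results concern the exact posterior of a well-specified model on nearest-neighbor lattices, and the constants depend on the true parameter. Superpixel graphs, which have no reflection symmetry, and variational approximations are not covered. We also leave open the rate for linearly dependent or infinitely many emission laws.

## A Appendix

### A.1 Proof of Proposition 1

Multiply the unnormalized prior by a constant so that its interaction factor is $e^{-\beta H'(z)}$, where $H'$ counts the edges with unequal labels. Let $\mathcal A$ be the event that every cluster has at most $(1-\delta)n$ sites. We claim that for all $\pi$,

$$\sum_{z\in\mathcal A}e^{-\beta H'(z)}\prod_j\pi_{z_j}\le e^{-c_1n},\qquad c_1=\min\{\delta^2/2,\ (1-e^{-\beta})\delta/6\}.$$

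If $\max_k\pi_k\ge1-\delta/2$, this is Hoeffding's inequality. Otherwise, keep the factors of at least $n/3$ disjoint edges. Under the product law, these edges have unequal labels independently, each with probability at least $\delta/2$. The claim follows.

Condition on the true labels $x$, and divide the numerator and denominator of the posterior probability of $\mathcal A$ by $\prod_jf^0_{x_j}(y_j)$. The numerator has mean at most $e^{-c_1n}$.

Take $\eta=c_1/2$, and let $\mathcal G$ be the set of densities in the statement. Keeping only $z\equiv1$ and using Jensen's inequality, the denominator is at least

$$E[\pi_1^n]\,G_0(\mathcal G)\exp\Big\{-\sum_j\int\log\frac{f^0_{x_j}}{f}(y_j)\,G_0(df\mid\mathcal G)\Big\}.$$

Full support gives $E[\pi_1^n]=e^{-o(n)}$. The summands are independent and follow finitely many integrable laws with means at most $\eta$. By the law of large numbers, the denominator exceeds $e^{-3c_1n/4}$ with probability tending to one, uniformly in $x$. Markov's inequality completes the proof. ■

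### A.2 Proof of Proposition 2

Let $E^L_\vartheta$ denote expectation for the model on the torus $(\mathbb Z/L\mathbb Z)^d$, with $L$ even. Replacing a boundary condition on a cube of side $L$ by the periodic one changes probabilities by a factor $\exp\{O(L^{d-1})\}$. Since (3) fails for both $w$ and $-w$, every positive local statistic $w$ satisfies

$$|\log E^L_\vartheta w-\log E^L_0w|\le C_1L^{d-1},\tag{4}$$

with $C_1$ independent of $w$ and $L$. We apply this to weights that preserve reflection positivity.

*The weights.* Fix $m\ge1$ and a small $s>0$, and let $L$ be large. Write sites as $(t,x)$, where $t$ is the layer. Let $\eta_{t,x}$ record the first $m$ digits of the observations at the sites $(t,x')$ with $|x'-x|_\infty\le m$. It takes values in a finite alphabet.

For every $x$ and every word $\mathbf a=(a_1,\dots,a_{2m})$ in this alphabet, introduce a closed walk $(\omega_t)_{t\in\mathbb Z/L\mathbb Z}$ on the cycle $\{0,1,\dots,2m\}$. The walk makes steps $\pm1$ and may also stay at 0. Its weight is the product of

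- a factor $s\,\mathbf 1(\eta_{t,x}=a_r)$ for each $t$ with $\omega_t=r\ne0$;
- a factor $e^{h_{\mathbf a}}$ for each $t$ with $\{\omega_t,\omega_{t+1}\}=\{m,m+1\}$.

Here $h=(h_{\mathbf a})$ lies in the Euclidean unit ball. Let $w_h(y)\ge1$ be the product, over all $(x,\mathbf a)$, of the total weight of the walks. Let $\nu^h_\vartheta$ be the probability law of $(z,y,\text{walks})$ obtained by multiplying the torus law by the walk weights and normalizing. Define $\nu_0^h$ in the same way.

Every factor involves one layer or is symmetric in two adjacent layers. Hence these laws are invariant under translations and under $t\mapsto-t$. Given all variables in layers 0 and $L/2$, the two halves of the torus are independent and have mirror-image laws. This gives (c) on the torus.

*Estimates for one walk.* Given $y$, the walks are independent. The constants below may depend on $m$, but not on $y$, $h$ or $L$. An excursion is a maximal run of nonzero values. Erasing a prescribed excursion is a bijection onto the walks that vanish on its time interval and at the adjacent times. So the probability of the excursion is its weight times the probability of that event.

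An excursion of length $\ell$ has weight at most $(es)^\ell$, and at most $\ell2^\ell$ such excursions cover a given time. Walks that never vanish have total probability at most $2m(2es)^L$. Therefore

$$P(\omega_t\ne0\mid y)=O(s).\tag{5}$$

Let $\mathcal C_{\mathbf a}$ be the event $\{\omega_0,\omega_1\}=\{m,m+1\}$ for the walk indexed by $(0,\mathbf a)$. The shortest excursions in this event are the two monotone tours of the cycle. They have length $2m$ and occupy the times $1-m,\dots,m$. Put $\boldsymbol\eta=(\eta_{1-m,0},\dots,\eta_{m,0})$, and let $\mathbf a^*$ be the reversed word. Then

$$P(\mathcal C_{\mathbf a}\mid y)=e^{h_{\mathbf a}}s^{2m}\{\mathbf 1(\boldsymbol\eta=\mathbf a)+\mathbf 1(\boldsymbol\eta=\mathbf a^*)+O(s)\}.\tag{6}$$

*Choice of $h$.* Let $J(h)=L^{-d}(\log E^L_\vartheta w_h-\log E^L_0w_h)$. By (4), $|J|\le C_1/L$. So $J(h)+3C_1|h|^2/L$ attains its minimum over the ball at an interior point, where $|\nabla J|\le6C_1/L$. Fix this $h$. Translation invariance gives

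$$\partial J/\partial h_{\mathbf a}=\nu^h_\vartheta(\mathcal C_{\mathbf a})-\nu^h_0(\mathcal C_{\mathbf a}).$$

The symmetry $t\mapsto1-t$ gives $\mathbf a$ and $\mathbf a^*$ equal probability. Hence (6) yields

$$|\nu^h_\vartheta(\boldsymbol\eta=\mathbf a)-\nu^h_0(\boldsymbol\eta=\mathbf a)|=O(s)+O(s^{-2m}/L).\tag{7}$$

*Passing to the limit.* Fix a finite $\Lambda$. Changing $y_\Lambda$ affects boundedly many walks at boundedly many times. The total weight of the walks that vanish at those times does not depend on $y_\Lambda$, and by (5) it is a fraction $1-O(s)$ of the whole. So $w_h$ changes by a factor $1+O(s)$. Thus the law of $(z,y)$ satisfies (a) up to a density $1+O(s)$.

In particular $\nu^h_\vartheta(z_j=k)\le C\pi_k$, so these laws are tight when $S$ has the discrete topology. The same holds under $\vartheta^0$. Take successive subsequential limits of the pair of laws as $L\to\infty$, then $s\to0$, then $m\to\infty$. The limits satisfy (a), (b) and (c). By (7), they give $y$ the same law. ■

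### A.3 Proof of Proposition 3

For nonzero $v\in\ell^1(S)$,

$$\sum_{k,l}v_kA(k,l)v_l=\Big(\sum_kv_k\Big)^2+(e^\beta-1)\sum_{k<\infty}v_k^2>0.\tag{8}$$

So $A$ and its principal submatrices are injective on $\ell^1$. It follows that the functions $Av$, with $v$ finitely supported, are dense in $L^2(\pi)$. Indeed, a function $g$ orthogonal to all of them satisfies $A(\pi g)=0$.

*The Hilbert space.* Let $\nu$ be an RP state. On bounded functions of finitely many labels in layers $t\ge0$, put $\langle\varphi,\varphi'\rangle=\nu(\varphi\bar\varphi')$. Taking the quotient by null vectors and completing gives a Hilbert space $\mathcal H$, in which $\|\varphi\|\le\|\varphi\|_{L^2(\nu)}$.

Let $T$ move a function one layer in the positive direction. It is symmetric by (b). Iterating $\|T\varphi\|^2\le\|\varphi\|\,\|T^2\varphi\|$ and using $\|T^r\varphi\|\le\|\varphi\|_\infty$ shows that $\|T\varphi\|\le\|\varphi\|$. So $T$ is a self-adjoint contraction on $\mathcal H$. Multiplication by a bounded function $g$ of a label in layer 0 is a bounded operator, by (c) applied to $(\|g\|_\infty^2-g^2)^{1/2}\varphi$.

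*The range of $T$ is dense.* We show that each $\varphi$ lies in the closure of the range, by induction on the number of sites of layer 0 on which it depends. If there are none, $\varphi$ is in the range. Otherwise let $j$ be such a site and put $i=j+e_1$. By linearity and $L^2$ approximation, we may assume $\varphi=\mathbf 1(z_j=k)\varphi'$, where $\varphi'$ does not involve $z_j$.

Given all other labels, $z_i=l$ has probability proportional to $b(l)A(l,z_j)$, where

$$b(l)=\pi_l\prod_{u\sim i,\ u\ne j}A(l,z_u).$$

For finitely supported $v$, define

$$\lambda=\sum_lb(l)A(l,k)\,\varphi'|_{z_i=l},\qquad\chi=\lambda\,v_{z_i}/b(z_i).$$

Both are bounded, and $\lambda$ involves neither $z_i$ nor $z_j$. The function $\chi$ depends on fewer sites of layer 0 than $\varphi$ does, because $j$ is the only neighbor of $i$ in that layer. Moreover,

$$\nu(\chi-\varphi\mid z_{-i})=\lambda\,\frac{(Av)(z_j)-\mathbf 1(z_j=k)}{\sum_lb(l)A(l,z_j)}.$$

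Mirror images do not involve $z_i$, so this conditional expectation is the same vector of $\mathcal H$ as $\chi-\varphi$. The denominator is at least 1, and $\nu(z_j=l)\le C\pi_l$. Hence $\|\chi-\varphi\|\le C\|Av-\mathbf 1_{\{k\}}\|_{L^2(\pi)}$, which can be made arbitrarily small. This completes the induction.

*Recovering the moments.* Being self-adjoint with dense range, $T$ is injective. By the spectral theorem, the contractions

$$T_r=I-(I-T^2)^r$$

converge strongly to $I$. Each is a polynomial in $T$ without constant term.

Take bounded functions $g_1,\dots,g_p$ on $\mathcal Y$ and sites $j_l=(t_l,x_l)$ with $0\le t_1\le\dots\le t_p$. The sites need not be distinct. Let $M_l$ be multiplication by $F_{z_{(0,x_l)}}(g_l)$. Then

$$\nu\Big(\prod_lF_{z_{j_l}}(g_l)\Big)=\langle1,\ T^{t_1}M_1T^{t_2-t_1}M_2\cdots T^{t_p-t_{p-1}}M_p1\rangle.\tag{9}$$

If the $t_l$ are strictly increasing, this equals the observable moment $\nu(\prod_lg_l(y_{j_l}))$. In general, replace every $M_l$ in (9) by $T_rM_l$. The result converges to (9) as $r\to\infty$. It is a finite linear combination of expressions (9) with strictly increasing layers, and its coefficients do not depend on the model.

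By (b), the law of $y$ therefore determines all mixed moments of the bounded variables $F_{z_j}(g)$. These moments determine the law of $(F_{z_j})_j$. ■

### A.4 Proof of Proposition 4

Write $x_j=\xi(z_j)$ and $S_a=\xi^{-1}(a)$. Each $S_a$ is nonempty by (2). Fix $a\ne b$ in $Q$. Let $\Gamma$ be the unit square with corners $j=0$ and $j'=e_2$ in layer 0, and $i=e_1$ and $i'=e_1+e_2$ in layer 1.

Let $I_+$ be the indicator that $x_j=x_{j'}=x_{i'}=a$ and that $x=b$ on the part of $\partial\Gamma$ in positive layers. Let $I_-$ be the indicator that $x=b$ on the rest of $\partial\Gamma$. On $\{I_+=1\}$, the values of $x$ at all neighbors of $i$ are fixed. So the conditional odds of $x_i=a$ against $x_i=b$, given $x_{-i}$, equal a constant $\rho>0$. Put

$$\Phi=I_+\{\mathbf 1(x_i=a)-\rho\,\mathbf 1(x_i=b)\}.$$

Since $\bar\Phi$ is a function of $x_{-i}$, we have $\nu(\Phi\bar\Phi)=0$. By (c) and the Cauchy–Schwarz inequality, $\Phi$ is then orthogonal to every bounded local function of the finer labels $z$ in layers $t\le0$. In particular, for $k,k'\in S_a$,

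$$\nu\big(\Phi\,I_-\mathbf 1(z_j=k,\ z_{j'}=k')\big)=0.$$

Compute this by conditioning on $z_{\partial\Gamma}$. States in $S_a$ do not interact with states in $S_b$. After cancelling $\pi_k\pi_{k'}A(k,k')$, we obtain

$$C'\sum_{l,l'\in S_a}A(k,l)\pi_lA(l,l')\pi_{l'}A(l',k')=C''\sum_{l'\in S_a}\pi_{l'}A(l',k'),$$

where $C',C''>0$ do not depend on $k,k'$.

Let $A_a$ be the restriction of $A$ to $S_a$, and let $D_a=\mathrm{diag}(\pi_l)_{l\in S_a}$. The display says that the symmetric matrix $A_aD_aA_aD_aA_a$ has identical rows, hence identical columns. But $A_a:\ell^1\to\ell^\infty$ is injective by (8), and $D_a:\ell^\infty\to\ell^1$ is injective too. An injective matrix cannot have two equal columns, so $S_a$ is a singleton. Thus $\xi$ is a bijection.

Let $k_a=\xi^{-1}(a)$ and $\beta_a=\beta\,\mathbf 1(k_a<\infty)$. At a site with $r$ neighbors of type $a$ and $2d-r$ of type $b$, the two expressions for the odds give

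$$\frac{\pi_{k_a}}{\pi_{k_b}}e^{\beta_ar-\beta_b(2d-r)}=\frac{\pi_a^0}{\pi_b^0}e^{\beta^0(2r-2d)}\qquad(0\le r\le2d).$$

Hence $\beta_a+\beta_b=2\beta^0$ for all $a\ne b$. If $\infty\notin S$, this gives (i). If $\infty\in S$, it forces $\beta=2\beta^0$ and excludes the presence of two finite labels, which gives (ii). ■

### A.5 Proofs of Lemma 1 and Theorem 1(i)

For the lemma, pack at least $cn$ disjoint translates of $\Lambda\cup\partial\Lambda$ into $V$. Given the labels outside the translates of $\Lambda$, the corresponding copies of $\psi$ are independent. Reject when their average exceeds $t/2$, and apply Hoeffding's inequality conditionally. ■

For the theorem, first let $\vartheta$ be an extended parameter with $\beta>0$ that is not separated. By Propositions 2 and 3, the fields of emission laws under $\vartheta$ and $\vartheta^0$ have the same distribution in suitable RP states. Every state in $S$ has positive probability, and the $F^0_a$ are distinct. So $F_k=F^0_{\xi(k)}$ for a map $\xi$ satisfying the hypothesis of Proposition 4. Assumption (T) excludes case (ii), so $\vartheta$ is a relabelling of $\vartheta^0$.

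If $\beta=0$, the laws of $y_\Lambda$ are those of the parameter with $\beta=B$, $S=\{\infty\}$ and emission law $\sum_k\pi_kF_k$. That parameter is separated by the preceding paragraph, and hence so is $\vartheta$.

Next, $E_\vartheta[\psi\mid\zeta]$ is jointly continuous in $(\vartheta,\zeta)$ for every local statistic $\psi$. Indeed, it is a ratio of two integrals against $\mu^{\otimes\Lambda}$, with denominator at least 1. Replacing $A$ by the continuous function $e^{\beta\mathbf 1(k=l\le r)}$ changes these integrals by $O(1/r)$ uniformly, because $\pi_k\le1/k$ and $\sum_{r<k<\infty}\pi_k^2\le1/r$. As $\zeta$ ranges over a compact set, (3) persists with a fixed gap on an open set around any separated parameter.

The closure of $U^c$ among extended parameters is compact. It contains no relabelling of $\vartheta^0$, because $\beta$, $\pi_k$ and $\pi_kF_k(D)$ are continuous for $k<\infty$ and $D\in\mathcal D$. Cover it by finitely many of the open sets just described. Apply Lemma 1 to each, after subtracting a constant from $\psi$, and take the maximum of the tests. ■

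### A.6 Proof of Proposition 5

By linear independence, there are simple functions $g_1,\dots,g_q$ with $F^0_a(g_b)=\mathbf 1(a=b)$. Replacing $g_q$ by $1-\sum_{b<q}g_b$, we may assume $\sum_bg_b=1$. Let $U$ be a neighborhood with $m=q$, with $\mathcal D$ the family of level sets of the $g_b$, and with $\varepsilon$ small. Theorem 1(i) handles $U^c$. For $\vartheta\in U$, the matched states are the $q$ heaviest, and we relabel them so that $\kappa(a)=a$.

For $k\in\mathbb N$ and $a\in Q$, put $v_{ka}=\pi_kF_k(g_a)-\pi_a^0\mathbf 1(k=a)$. Define a finite-dimensional vector $u$ by

$$u_\beta=\beta-\beta^0,\qquad u_{ka}=v_{ka}\quad(k\in Q),\qquad u_{\infty a}=\sum_{k>q}v_{ka}.$$

Then $|u|=O(\varepsilon)$ and $\sum_{k,a}u_{ka}=0$. Also $\pi_k-\pi_k^0=\sum_au_{ka}$ for $k\in Q$, and $\sum_{k>q}\pi_k=\sum_au_{\infty a}$. Hence $\sum_{k,a}|v_{ka}|\le C|u|$.

*First-order expansion.* Let $\Lambda=\{j:|j|_1\le2\}$. For $x\in Q^\Lambda$, put $g_x=\prod_{j\in\Lambda}g_{x_j}(y_j)$. Up to a normalizing constant bounded above and below, $E_\vartheta[g_x\mid\zeta]$ equals

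$$\sum_ze^{\beta H(z,\zeta)}\prod_j\pi_{z_j}F_{z_j}(g_{x_j})=e^{\beta^0H(x,\zeta)}\Big(\prod_j\pi^0_{x_j}\Big)\Big\{1+u_\beta H(x,\zeta)+\sum_{j\in\Lambda}W_j\Big\}+O(|u|^2),$$

uniformly in $\zeta$. Here, with neighbor counts taken in $(x,\zeta)$,

$$W_j=\sum_{k\in\mathbb N}\frac{v_{kx_j}}{\pi^0_{x_j}}\,e^{\beta^0\{n_j(k)-n_j(x_j)\}}.$$

Let $x,x'$ differ only at the origin, and set

$$\psi_{x,x'}=g_x/\gamma(x)-g_{x'}/\gamma(x'),\qquad\gamma(x)=\pi^0_{x_0}e^{\beta^0n_0(x_0)}.$$

The zeroth-order terms cancel, so $E_0[\psi_{x,x'}\mid\zeta]=0$. The terms $W_j$ with $|j|_1=2$ cancel too, since they do not involve $x_0$. In the remaining terms, $n_j(k)=0$ for $k>q$. Therefore

$$E_\vartheta[\psi_{x,x'}\mid\zeta]=\lambda\,\{\mathcal E_u(x)-\mathcal E_u(x')\}+O(|u|^2),\qquad c\le\lambda\le C,\tag{10}$$

where $\lambda$ may depend on $\vartheta,\zeta,x$. Here $\mathcal E_u$ is the formal energy

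$$\mathcal E_u(x)=u_\beta H(x)+\sum_j\sum_{k\in Q\cup\{\infty\}}\frac{u_{kx_j}}{\pi^0_{x_j}}\,e^{\beta^0\{n_j(k)-n_j(x_j)\}},\qquad n_j(\infty)=0,$$

on $Q^{\mathbb Z^d}$. Its change under a modification at the origin depends only on $x_\Lambda$.

*The linear term is injective.* Suppose that $\sum_{k,a}u_{ka}=0$ and that all the energy differences in (10) vanish. By translation invariance, no change of one label alters $\mathcal E_u$.

Fix $x_0=a$ and $b\ne a$. Take the mixed second difference as $x_{e_1}$ and $x_{-e_1}$ vary between $a$ and $b$. Only the term $j=0$ involves both sites. With $r_k(a')=e^{\beta^0\{\mathbf 1(a'=k)-\mathbf 1(a'=a)\}}$, we get

$$\sum_{k\ne a}u'_k\prod_{i\sim0,\ i\ne\pm e_1}r_k(x_i)=0,\qquad u'_k=u_{ka}\{r_k(b)-r_k(a)\}^2.$$

The squared factors are positive, and the product is nonempty because $d\ge2$. Taking all these $x_i$ equal to $a$ gives $\sum_{k\ne a}u'_k=0$. Changing one of them to $a'\in Q\setminus\{a\}$ then gives $u'_{a'}=0$. So $u'_\infty=0$ as well, and $u_{ka}=0$ for all $k\ne a$.

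Now $\mathcal E_u=u_\beta H+\sum_ju_{x_jx_j}/\pi^0_{x_j}$. A mixed difference along an edge gives $u_\beta=0$. Then $u_{aa}/\pi^0_a$ does not depend on $a$, and the zero-sum condition gives $u=0$.

It follows that $\max_{x,x'}\{\mathcal E_u(x)-\mathcal E_u(x')\}\ge c|u|$ for all $u$ with zero sum. If $\varepsilon$ is small, (10) shows that some $\psi_{x,x'}$ has conditional mean at least $c|u|$ for all $\zeta$. For any fixed $c'>0$, Lemma 1 thus gives finitely many tests, with errors $Ce^{-cnr^2}$, that cover $\{\vartheta\in U:|u|\ge c'r\}$.

*The emission densities.* Suppose that $|u|<c'r$ and $\Delta\ge r$. For small $c'$, some $a$ has $\|f_a-f_a^0\|_1\ge r/(2q)$. Let $f$ be the center of a covering ball containing $f_a$, and let $D=\{f>f_a^0\}$. Then $(F_a-F_a^0)(D)\ge r/(8q)$. For $b\in Q$, put

$$\psi_{D,b}=\Big\{\mathbf 1_D(y_0)-\sum_{a'}F^0_{a'}(D)g_{a'}(y_0)\Big\}\prod_{i\sim0}g_b(y_i).$$

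This has conditional mean zero under $\vartheta^0$. Expanding as above, uniformly in $D$ and $\zeta$,

$$E_\vartheta[\psi_{D,b}\mid\zeta]=\lambda\sum_{a'\in Q}e^{2d\beta^0\mathbf 1(a'=b)}\pi^0_{a'}(F_{a'}-F^0_{a'})(D)+O(|u|),\qquad c\le\lambda\le C.$$

The matrix $(e^{2d\beta^0\mathbf 1(a'=b)})_{a',b}$ is invertible. So for $c'$ small, one of the statistics $\pm\psi_{D,b}$ has conditional mean at least $cr$ for all $\zeta$. There are at most $2q^2\mathcal N$ such statistics, and they are uniformly bounded. Apply Lemma 1 to each, and take the maximum of all the tests constructed. ■

### A.7 Proofs of Theorem 1(ii), Theorem 2 and Corollary 1

Let $\bar p=\int p_\vartheta\,d\Pi$ be the marginal density of $y$, and let $\mathcal K_n=\mathrm{KL}(p_0,\bar p)$. Since $E_0\{\log(p_0/\bar p)\}_+\le\mathcal K_n+1$, Markov's inequality gives $P_0(\bar p<e^{-t}p_0)\le(\mathcal K_n+1)/t$. Hence, for any event $\mathcal A$ concerning $(\vartheta,z)$, any test $\phi$ and any $t>0$,

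$$E_0\Pi(\mathcal A\mid y)\le E_0\phi+\frac{\mathcal K_n+1}{t}+e^t\int E_\vartheta[\mathbf 1_{\mathcal A}(1-\phi)]\,d\Pi.\tag{11}$$

By Jensen's inequality, for any set $\mathcal G$ of parameters,

$$\mathcal K_n\le-\log\Pi(\mathcal G)+\sup_{\vartheta\in\mathcal G}\mathrm{KL}(p_0,p_\vartheta).\tag{12}$$

*A bound on the divergence.* For finite $m\le q$, let $\pi^{(m)}$ be the image of $\pi^0$ under $a\mapsto a\wedge m$. Suppose that $|\beta-\beta^0|\le\delta\le1/2$ and $\|\pi-\pi^{(m)}\|_1\le\delta\pi_m^0$. Put $\delta'=\delta+\sum_{a>m}\pi_a^0$. We claim that

$$\mathrm{KL}(p_0,p_\vartheta)\le Cn\Big\{\delta'+\sum_{a\in Q}\pi_a^0\,\mathrm{KL}(f_a^0,f_{a\wedge m})\Big\},\tag{13}$$

where $C$ depends only on $d$ and $B$.

To see this, change the weights from $\pi^0$ to $\pi$ one site at a time. Each one-site sum $\sum_k\pi_ke^{\beta n_j(k)}$ is at least 1 and changes by at most $e^{2dB}\|\pi-\pi^0\|_1$. Together with $H\le dn$, this gives

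$$|\log Z_n(\pi,\beta)-\log Z_n(\pi^0,\beta^0)|\le Cn\delta'.$$

Moreover $\pi_k\ge(1-\delta)\pi_k^{(m)}$ for all $k$, and merging labels can only increase $H$. Therefore

$$p_\vartheta(y)\ge e^{-Cn\delta'}\sum_{x\in Q^V}P_0(z=x)\prod_jf_{x_j\wedge m}(y_j).$$

Joint convexity of the divergence and (2) now give (13).

*Theorem 1(ii).* Fix $\delta$. Take $m=q$ if $q<\infty$. Otherwise, by (P2), take $m$ so large that $\sum_{a>m}\pi^0_a\le\delta$ and

$$G_0\Big\{f:\sum_{a\ge m}\pi_a^0\,\mathrm{KL}(f_a^0,f)\le\delta\Big\}>0.$$

By (P1) and (P2), the bound (13) applies and is at most $Cn\delta$ on a fixed set of positive prior mass. Since $\delta$ is arbitrary, (12) gives $\mathcal K_n=o(n)$. Apply (11) with the test of part (i) and $t=cn/2$. ■

*Theorem 2.* Take $m=q$ and $\delta=1/n$ in (13). Conditions (R1) and (R2), with (12), give $\mathcal K_n\le Cn\varepsilon_n^2$. We may assume that $r_n=M_n\varepsilon_n\to0$. Fix $R$, and use the test of Proposition 5 with $r=r_n$ and the set $\mathcal F_n$ of (R3).

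The densities of the $q$ heaviest states are i.i.d. from $G_0$. So the prior probability that one of them lies outside $\mathcal F_n$ is at most $qe^{-Rn\varepsilon_n^2}$. With $t=Rn\varepsilon_n^2/2$, the first and third terms of (11) tend to zero, and the second is at most $C/R$. Let $R\to\infty$. ■

*Corollary 1.* Suppose that $\sum_a|\pi_{\kappa(a)}-\pi_a^0|\le r\le\pi_q^0/2$. By (2), the size of each matched cluster stochastically dominates a binomial variable with mean $2t_0n$. The number of remaining sites is dominated by a binomial variable with mean at most $e^{2dB}nr$. By Hoeffding's inequality, the event in (i) with $\delta=(1+e^{2dB})r$ fails with $P_\vartheta$-probability at most $Ce^{-cnr^2}$.

Apply (11) to the intersection of this failure with the condition on the weights, taking $\phi=0$ and $t=cnr^2/2$. With $r$ small and fixed, Theorem 1 gives (i). With $r=M_n\varepsilon_n/(1+e^{2dB})$, which we may assume tends to zero, Theorem 2 gives (ii).

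For (iii), put $r_n=\varepsilon_n\log n$. If $\Delta<r_n$ and $K>q$, then $\pi_{\min}\le r_n$, an event of prior probability $o(e^{-n})$. By (11) with $\phi=0$ and $t=n$, its posterior probability vanishes. So $K\le q$ with posterior probability tending to one, while (ii) gives $q\le K_n\le K$. ■

### A.8 The two-state case

Let $q=2$ and $B\ge2\beta^0$. By Appendix A.5, the only additional extended parameters that may fail to be separated are the two in Proposition 4(ii), with $F_k=F^0_{\xi(k)}$. Fix one of them, and write $a=\xi(1)$ and $b=\xi(\infty)$. Two distinct laws are linearly independent, so there are local statistics $g_a,g_b$ as in Appendix A.6.

Take a site $j$ on a face of $V$ with $2d-1$ neighbors, all of type $a$. Under $\vartheta^0$, the odds of $a$ against $b$ at $j$ are $\rho=e^{(2d-1)\beta^0}\pi_a^0/\pi_b^0$. Under the exceptional parameter they are $e^{-\beta^0}\rho$. Consider the statistic

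$$\{\rho\,g_b(y_j)-g_a(y_j)\}\prod_{i\sim j}g_a(y_i).$$

Given the labels away from $j$ and its neighbors, it has mean zero under $\vartheta^0$. Under the exceptional parameter, its conditional mean is bounded below by a positive constant. By the continuity argument of Appendix A.5, such a bound persists on an open set.

The proof of Lemma 1, applied to $cN^{d-1}$ translates along the face, gives a test against that open set with errors $Ce^{-cN^{d-1}}$. Hence Theorem 1(i) holds with $N^{d-1}$ in place of $n$, and Proposition 5 holds with an additional error $Ce^{-cN^{d-1}}$. If $N\varepsilon_n^2\to0$, then $n\varepsilon_n^2=o(N^{d-1})$, so this error is negligible in the proof of Theorem 2. ■
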